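\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\re}{Re}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Exact minimax tracking of historical volatility\\ with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact asymptotic minimax risk for on-line tracking of a bounded
volatility of Sobolev smoothness $\beta>1/2$ that may depend on the past noise
of the price. The loss is the squared error averaged over time outside an
initial layer, and the minimum is taken over all on-line estimators. For
integer $\beta=k+1$ the minimum is attained by a Kalman type recursion with
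$k+1$ states, that is, by an integrated GARCH filter without sign constraints.
For $k=0,1$ this recursion is the one-parameter filter of Goldentayer, Klebaner
and Liptser, who proved rate optimality for a volatility independent of the
noise. The minimax constant is found in closed form for $1/2<\beta\le3/2$ and
for $\beta=2,3$. A single adaptive on-line estimator attains the minimax risk
without knowing the smoothness or the size of the class.
\end{abstract}

\noindent{\bf Key words:} GARCH, On-line tracking, Exact minimax constant,
Volatility feedback, Global adaptation

\smallskip\noindent{\bf JEL Classification:} C14, C22, C58

\smallskip\noindent{\bf Mathematics Subject Classification:} 62G05, 62C20,
62M20, 60G35

\section{Introduction}

\subsection{}
The Black--Scholes volatility is a constant, but in practice it is estimated
anew after each observed price, most often by a GARCH recursion
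\cite{Eng,Bol}. Goldentayer, Klebaner and Liptser \cite{GKL} justified this
practice without postulating a stochastic model for the volatility. They
regarded it as an unknown smooth function, wrote GARCH in the Kalman form of
\cite{KhL,GL}, and obtained a one-parameter filter with the optimal rate of
convergence.

Two questions remain. First, many estimators have the optimal rate. Is any
accuracy lost by using a short linear recursion in place of an arbitrary
function of all past prices? Second, the volatility in \cite{GKL} is
independent of the Brownian motion that drives the price. This excludes any
reaction of the volatility to past returns, which is the effect that GARCH was
invented to describe. What happens when such feedback is allowed?

We answer the two questions together. On Sobolev classes of integer order
with feedback, a recursion of the form used in \cite{GKL} is asymptotically
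minimax among all on-line estimators, including the constant.

\subsection{}
Let the price be observed at the times $t_i=i/n$, $0\le i\le n$, and let
\begin{equation}\label{model}
d\ln S(t)=\mu(t)\,dt+\sqrt{v(t)}\,dB_t,\qquad 0\le t\le1 .
\end{equation}
Put
\[
X_i=n\ln^2\frac{S(t_i)}{S(t_{i-1})},\qquad
v_{i-1}=n\int_{t_{i-1}}^{t_i}v(t)\,dt .
\]
An \emph{on-line estimator} is any sequence $\wh v=(\wh v_i)$ in which $\wh v_i$
is a Borel function of $S(t_0),\dots,S(t_i)$. We use the loss of \cite{GKL}
with an initial layer removed:
\[
V_n(\wh v)=\frac1n\sum_{i=n_0+1}^n(v_{i-1}-\wh v_{i-1})^2,\qquad
n_0=\lceil n/\ln n\rceil .
\]
The filters of \cite{KhL,GL,GKL} have the form
\begin{equation}\label{KL}
\wh v^{(j)}_i=\wh v^{(j)}_{i-1}+\frac1n\wh v^{(j+1)}_{i-1}
+\frac{q_j}{nh^{j+1}}\big(X_i-\wh v_{i-1}\big),\qquad j=0,\dots,k,
\end{equation}
where $\wh v=\wh v^{(0)}$, $\wh v^{(k+1)}\equiv0$ and $h$ is a bandwidth. We
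take zero initial values. Eliminating $\wh v^{(1)},\dots,\wh v^{(k)}$ gives an
integrated GARCH$(k+1,k+1)$ recursion whose coefficients need not be positive.

Suppose that $0<v\le\bar v$ and that the derivative of $v$ of order $\beta$ is
an adapted process with mean square at most $L^2$. We prove that the minimax
value of $EV_n$ is asymptotically
\[
C_\beta\,L^{2/(2\beta+1)}\big(2\bar v^2/n\big)^{2\beta/(2\beta+1)}
\]
for every real $\beta>1/2$ (Theorem \ref{main}). The constant $C_\beta$ solves
a matrix extremal problem and equals $4^{\beta/(2\beta+1)}$ when
$\beta\le3/2$ (Theorem \ref{explicit}). For $\beta=k+1$ the same problem gives
the gains that make \eqref{KL} minimax (Theorem \ref{gain}). Choosing $h$ from a
grid by the truncated sum of squared prediction errors preserves the constant,
and a weighted version of this rule adapts on-line to $\beta$ as well (Theorem
\ref{adapt}).

The model for such results is Pinsker's theorem \cite{Pin}, which concerns
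off-line estimation of a deterministic signal. For on-line estimation,
\cite{KhL} gives the rate and \cite{GL} optimizes the gain within a
one-parameter family. Belitser and Serra \cite{BS} allow the tracked parameter
to depend on past observations and prove upper bounds, without sharp
constants. Nelson and Foster \cite{NF} optimize ARCH filters for a specified
diffusion model. Koolen et al.\ \cite{Koo} study a related regret problem for
bounded adversarial data. We know of no earlier exact minimax constant for
tracking a smooth signal that depends on the past noise.

The proof borrows from two other subjects. The Riccati inequality behind the
upper bound is the one of mixed $H_2/H_\infty$ filtering \cite{BH,KRB}; its
connection with disturbances that depend causally on the noise appears in
\cite{ZGBD}. The lower bound uses the link between causal estimation and
information \cite{Dun,KZZ}, the feedback code of Schalkwijk and Kailath
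\cite{SK}, and the description of the rate of such codes by unstable zeros
\cite{Elia,Kim}. Our extremal problem is a relative of the feedback capacity
problem for coloured Gaussian noise, for which see
\cite{Kim,SKH,SHS,FS,SXH}. No capacity theorem is used below.

\section{Description of the filter. Exact accuracy of tracking}

\subsection{Assumptions and the minimax risk}
Fix $\beta>1/2$, $L>0$, $\bar v>0$ and $\bar\mu\ge0$, and set
\[
m=\lceil\beta\rceil,\qquad \sigma^2=2\bar v^2,\qquad
I^\beta u(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}u(s)\,ds .
\]
In \eqref{model}, $B$ is a Brownian motion with respect to some filtration
$(\mathcal F_t)$, and $S(0)$ is $\mathcal F_0$-measurable.

\begin{assumption}\label{as1}
The processes $v$ and $\mu$ are progressively measurable, $0<v\le\bar v$ and
$|\mu|\le\bar\mu$.
\end{assumption}

\begin{assumption}\label{as2}
$v=\pi+I^\beta u$, where $\pi$ is a polynomial of degree less than $m$ with
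$\mathcal F_0$-measurable coefficients, $u$ is progressively measurable and
$E\int_0^1u^2(t)\,dt\le L^2$.
\end{assumption}

Let $R_n(\wh v)$ be the supremum of $EV_n(\wh v)$ over all models that satisfy
these assumptions. For $\beta=k+1$ we have $u=v^{(k+1)}$. Thus Assumption
\ref{as2} holds for the functions of \cite{GKL} whose $k$-th derivative has
Lipschitz constant $L$.

We write $^*$ for transposition, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$
for the $L_2$ norm in time, and $\wt f$ for the Laplace transform of $f$. If
$\varphi$ is bounded and analytic in $\re s>0$, then $[\varphi]u$ denotes the
function with transform $\varphi\wt u$. The operator $[\varphi]$ is causal, and
its norm on $L_2(0,\infty)$ is $\sup|\varphi|$. Positive constants $C,c_0$ may
change from line to line. They do not depend on $n$ or on the model in the
class.

A \emph{pair} is a real square matrix $F$, of any size, together with a real
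vector $g\ne0$ such that
\begin{equation}\label{pair}
F+F^*=gg^* .
\end{equation}
The eigenvalues of $F$ have nonnegative real parts. If $Fx=\mathrm i\omega x$,
then \eqref{pair} gives $g^*x=0$ and $F^*x=-\mathrm i\omega x$. Such
eigenvectors therefore split off as a block orthogonal to $g$, which does not
affect $|g^*\varphi(F)|$ or $g^*\varphi(F)g$. We delete this block whenever
convenient. In particular, $F^\beta$ is defined by the principal branch. Put
\begin{equation}\label{kappa}
\kappa_\beta=\inf\big\{|g^*F^\beta|^2:\ (F,g)\text{ is a pair},\ |g|=1\big\}.
\end{equation}
This number is positive by Lemma \ref{pairs}. Set
$C_\beta=\kappa_\beta^{-1/(2\beta+1)}$ and
\[
h_n=\Big(\frac{\kappa_\beta\sigma^2}{nL^2}\Big)^{1/(2\beta+1)},\qquad
\psi_n=\frac{\sigma^2}{nh_n}
=C_\beta L^{2/(2\beta+1)}\Big(\frac{\sigma^2}n\Big)^{2\beta/(2\beta+1)} .
\]

\begin{theorem}\label{main}
For every $\beta>1/2$, the minimax risk over the class defined by Assumptions
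\ref{as1} and \ref{as2} satisfies
\[
\lim_{n\to\infty}\psi_n^{-1}\inf_{\wh v}R_n(\wh v)=1,
\]
where the infimum is over all on-line estimators.
\end{theorem}

The upper bound is proved in Section \ref{sec-gain} for integer $\beta$ and in
Section \ref{sec-frac} for other $\beta$. The lower bound is proved in Section
\ref{sec-low}.

\subsection{A continuous time model for $X_i$}
Call $K(t)=Ae^{Gt}q$, $t\ge0$, an \emph{admissible filter} if the row $A$, the
matrix $G$ and the column $q$ are real, the eigenvalues of $G$ have negative
real parts, and $1-\wt K(s)=O(s^m)$ as $s\to0$. With a bandwidth $h$ it
generates the on-line estimator
\begin{equation}\label{euler}
x_i=x_{i-1}+\alpha\,(Gx_{i-1}+qX_i),\quad x_0=0,\quad \wh v_i=Ax_i,
\qquad\alpha=\frac1{nh}.
\end{equation}

If $(F,g)$ is a pair, so is $(\lambda F,\sqrt\lambda\,g)$ for $\lambda>0$.
Hence
\begin{equation}\label{Jbeta}
J_\beta:=\sup_{(F,g)}\big(|g|^2-|g^*F^\beta|^2\big)
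=\max_{\lambda>0}\big(\lambda-\kappa_\beta\lambda^{2\beta+1}\big)
=\frac{2\beta\lambda_*}{2\beta+1},
\end{equation}
where the maximizer $\lambda_*$ is given by
$(2\beta+1)\kappa_\beta\lambda_*^{2\beta}=1$. Call an admissible filter
\emph{$\varepsilon$-optimal} if
\begin{equation}\label{basic}
E\big\|[(1-\wt K)s^{-\beta}]u-K*dM\big\|^2
\le(1+\varepsilon)\big(E\|u\|^2+J_\beta\,EM_\infty^2\big)
\end{equation}
for every progressively measurable $u$ with $E\|u\|^2<\infty$ and every
continuous $L_2$-bounded martingale $M$ with $M_0=0$, on any filtered space.
Here $K*dM(t)=\int_0^tK(t-s)\,dM_s$. The process $u$ may depend on $M$.

\begin{lemma}\label{transfer}
If $K$ is $\varepsilon$-optimal and $h/h_n\to\lambda_*$, then the estimator
\eqref{euler} satisfies $\varlimsup_n R_n(\wh v)/\psi_n\le1+\varepsilon$.
\end{lemma}

\begin{proof}
For $t\in(t_{i-1},t_i]$ put $Z_t=\ln S(t)-\ln S(t_{i-1})$. Define $M$ and $Y$,
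starting from zero, by
\[
dM_t=2Z_t\sqrt{v(t)}\,dB_t,\qquad dY_t=\big(v(t)+2Z_t\mu(t)\big)dt+dM_t .
\]
By It\^o's formula, $Y_t-Y_{t_{i-1}}=Z_t^2$, so $Y_{t_i}-Y_{t_{i-1}}=X_i/n$.
Assumption \ref{as1} gives $EZ_t^2\le(1+o(1))\bar v(t-t_{i-1})$ and
$EZ_t^4=O(n^{-2})$. Consequently
\begin{equation}\label{EM}
EM_1^2\le(1+o(1))\,\sigma^2/n .
\end{equation}

Let $dx(t)=h^{-1}(Gx(t)\,dt+q\,dY_t)$, $x(0)=0$. In this proof the order of a
random variable refers to its $L_2(P)$ norm. Since $G$ is stable, $x(t)=O(1)$,
and hence $x(t)-x(t_{i-1})=O(\alpha)$ on $(t_{i-1},t_i]$. It follows that the
sequence $x(t_i)$ satisfies \eqref{euler} with an error $O(\alpha^2)$ at each
step. The norm of $(I+\alpha G)^j$ is at most $Ce^{-c_0\alpha j}$ for large
$n$, so $x(t_i)-x_i=O(\alpha)$. By Jensen's inequality,
\[
(EV_n(\wh v))^{1/2}\le
\Big(E\int_{t_{n_0}}^1\big(v(t)-Ax(t)\big)^2dt\Big)^{1/2}+O(\alpha).
\]

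Extend $u$ by zero and stop $M$ at time $1$. With $K_h(t)=h^{-1}K(t/h)$ we have
\begin{gather*}
v-Ax=(\pi-K_h*\pi)-K_h*(2Z\mu)+e,\\
e=[(1-\wt K(hs))s^{-\beta}]u-K_h*dM .
\end{gather*}
By admissibility, the first term equals $\int_t^\infty K_h(s)\pi(t-s)\,ds$.
The coefficients of $\pi=v-I^\beta u$ are $O(1)$, so this term is
$O(e^{-c_0/(h\ln n)})$ for $t\ge t_{n_0}$. The second term is $O(n^{-1/2})$.
Both, and also $\alpha$, are $o(\sqrt{\psi_n})$.

Finally, apply \eqref{basic} to $h^\beta u(ht)$ and $h^{-1}M_{ht}$, and use
\eqref{EM}:
\[
E\|e\|^2\le(1+\varepsilon+o(1))\Big(h^{2\beta}L^2+\frac{J_\beta\sigma^2}{nh}\Big).
\]
At $h=\lambda_*h_n$ the two terms in the last bracket are $\psi_n/(2\beta+1)$
and $2\beta\psi_n/(2\beta+1)$.
\end{proof}

\subsection{Minimax gain design}\label{sec-gain}

\begin{theorem}\label{gain}
Let $\beta=k+1$, where $k\ge0$ is an integer. The infimum \eqref{kappa} is
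attained by a pair of size at most $k+1$. For any minimizing pair, the filter
\eqref{KL} with
\[
q_j=g^*F^jg\quad(0\le j\le k),\qquad h=(1+o(1))h_n
\]
satisfies $R_n(\wh v)\le(1+o(1))\psi_n$. It is therefore asymptotically minimax
among all on-line estimators.
\end{theorem}

\begin{proof}
Apply Lemma \ref{riccati} with $H(s)=s^{k+1}$. Then $J(H)=J_\beta$, the matrix
$a$ is the shift and $A=(1,0,\dots,0)$. By \eqref{Jbeta}, the maximizing pairs
are exactly $(\lambda_*F,\sqrt{\lambda_*}\,g)$, where $(F,g)$ attains
\eqref{kappa}. The lemma gives the existence of such a pair and a $0$-optimal
filter with gains $\lambda_*^{j+1}g^*F^jg$. Write \eqref{euler} for this filter
with bandwidth $\lambda_*h$, and divide the coordinate $j$ of $x_i$,
$0\le j\le k$, by $(\lambda_*h)^j$. The result is \eqref{KL}, so Lemma
\ref{transfer} gives the bound. Minimaxity follows from Section \ref{sec-low}.
\end{proof}

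\begin{remark}
By \eqref{pair}, $q_0=1$ and $q_1=1/2$. Thus for $k=0,1$ the minimax filter is
precisely the one-parameter filter of \cite{GKL}. For $k=0$ it is their
Filter 0,
\[
\wh v_i=\wh v_{i-1}+\vartheta n^{-2/3}(X_i-\wh v_{i-1}),\qquad
\vartheta=(2L/\sigma)^{2/3}.
\]
For $k=1$ it is their Filter 2 with $a_1=a_2=0$ and
$\sqrt{2\vartheta}=C_2(L/\sigma)^{2/5}$.
\end{remark}

\begin{remark}
Feedback does change the constant. If $v$ is $\mathcal F_0$-measurable, the two
terms of $e$ in the proof of Lemma \ref{transfer} are uncorrelated. For
$\beta=1$ the risk of Filter 0 is then asymptotically at most
$h_n^2L^2+\sigma^2/(2nh_n)=\frac34\psi_n$.
\end{remark}

\subsection{Global adaptation}
Let $\mathcal E_n$ be a family of at most $n^2$ on-line estimators. Put
$\Lambda=\ln^2n$, project all these estimators on $[0,\Lambda]$, and define
\[
S_i(\wh v)=\frac1n\sum_{n_0<l\le i}\big(X_l\wedge\Lambda-\wh v_{l-1}\big)^2 .
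\]
The \emph{tuned} estimator is a minimizer of $S_n$ over $\mathcal E_n$. As in
\cite{GKL}, it is selected with the help of the whole sample. The
\emph{weighted} estimator at time $i$ is the average of $\wh v_i$,
$\wh v\in\mathcal E_n$, with weights proportional to
$\exp(-nS_i(\wh v)/(2\Lambda^2))$. It is on-line. We use the grid of bandwidths
$\mathcal H_n=\{e^{-j/\ln n}:j=0,1,\dots,\lfloor\ln^2n\rfloor\}$.

\begin{theorem}\label{adapt}
The tuned and the weighted estimators both have $R_n\le(1+o(1))\psi_n$ in the
following two cases.

{\rm(i)} $\mathcal E_n$ consists of the filters \eqref{KL} with the gains of
Theorem \ref{gain} and $h\in\mathcal H_n$. The bound holds for $\beta=k+1$ and
every fixed $L,\bar v,\bar\mu$.

{\rm(ii)} Enumerate the stable strictly proper rational functions $\wt K$ with
rational coefficients, and let $\mathcal E_n$ consist of the estimators
\eqref{euler} given by the first $n$ of them and $h\in\mathcal H_n$. The bound
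holds for every fixed $\beta>1/2$, $L$, $\bar v$, $\bar\mu$.
\end{theorem}

\begin{proof}
Let $\check v$ be either estimator, and fix $\wh v\in\mathcal E_n$. Then
\begin{equation}\label{regret}
nS_n(\check v)\le nS_n(\wh v)+2\Lambda^2\ln(n^2).
\end{equation}
For the tuned estimator this is trivial. For the weighted one it is the
standard bound for exponential weights \cite[Section 3.3]{CL}. Indeed,
$x\mapsto\exp(-x^2/(2\Lambda^2))$ is concave on $[-\Lambda,\Lambda]$, so its
value at $X_i\wedge\Lambda-\check v_{i-1}$ is at least the ratio of the total
weights at times $i$ and $i-1$. Multiplying over $i$ gives \eqref{regret}.

Put $d_i=\check v_{i-1}-\wh v_{i-1}$ and $e_i=X_i\wedge\Lambda-v_{i-1}$. Then
\eqref{regret} reads
\[
nV_n(\check v)\le nV_n(\wh v)+2\sum d_ie_i+2\Lambda^2\ln(n^2).
\]
For large $n$ we have $|e_i|\le\Lambda$. Moreover,
$\theta_i=E(e_i\,|\,\mathcal F_{t_{i-1}})$ satisfies $|\theta_i|\le Cn^{-1/2}$.
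This follows from the formula for $dY$ and the bound
$P(X_i>x\,|\,\mathcal F_{t_{i-1}})\le Ce^{-c_0x}$, which holds because $v$ and
$\mu$ are bounded.

For a bounded predictable sequence $(d_i')$ and $\gamma>0$, Hoeffding's lemma
gives
\[
E\exp\Big\{\frac\gamma{\Lambda^2}\Big(\sum d_i'(e_i-\theta_i)
-\frac\gamma2\sum d_i'^2\Big)\Big\}\le1 .
\]
The sequence $(d_i)$ is always one of at most $n^2+1$ such sequences. Summing
over them and using Jensen's inequality and
$2d_i\theta_i\le\gamma d_i^2+\theta_i^2/\gamma$, we get
\[
2E\sum d_ie_i\le2\gamma E\sum d_i^2+C\gamma^{-1}\ln^5n .
\]
Since $\sum d_i^2\le2n(V_n(\check v)+V_n(\wh v))$, the choice $\gamma=1/\ln n$
yields
\[
EV_n(\check v)\le(1+o(1))EV_n(\wh v)+Cn^{-1}\ln^6n .
\]
The last term is $o(\psi_n)$, and projection on $[0,\Lambda]$ does not increase
$V_n$ when $\Lambda\ge\bar v$. The grid contains a point within a factor
$1+o(1)$ of any fixed multiple of $h_n$. So (i) follows from Theorem
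\ref{gain}.

For (ii), fix $\varepsilon>0$ and take an $\varepsilon$-optimal filter, which
exists by Lemma \ref{riccati} or Lemma \ref{frac}. Write
$1-\wt K=s^mN_1/D_1$ with $N_1,D_1$ monic and $D_1$ stable. A small change of
their lower coefficients changes $(1-\wt K)s^{-\beta}$ little in the supremum
norm and $K$ little in $L_2$. Hence some filter with rational coefficients is
$2\varepsilon$-optimal. It is on the list for all large $n$. Apply Lemma
\ref{transfer} and let $\varepsilon\to0$.
\end{proof}

\section{Least favourable volatility}\label{sec-low}

We prove the lower bound of Theorem \ref{main}. The volatility will respond to
past squared returns in such a way that the noise almost cancels in a few
exponentially weighted sums of the data. These sums then reveal a hidden
parameter with exponential accuracy. Data that carry so much information about
the parameter cannot be predicted well without knowing it.

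\subsection{Construction}
Fix $\delta\in(0,\bar v/4)$ and a pair with $|g|=1$ and distinct eigenvalues
$z_1,\dots,z_r$, $\re z_j>0$. By Lemma \ref{pairs}(b),
$\kappa=|g^*F^\beta|^2$ can be taken arbitrarily close to $\kappa_\beta$. Let
$c$ be the exponentially decaying function of Lemma \ref{pairs}(c), and put
$\chi=I^\beta c$. Then $|\chi(t)|\le C(1+t)^{\beta-1}$ and
\begin{equation}\label{zeros}
\|c\|^2=\kappa,\qquad 1+\wt\chi(z_j)=0,\qquad \sum_jz_j=\trace F=\tfrac12 .
\end{equation}
Define $h$ and $\alpha$ by
\[
h^{2\beta+1}=\frac{(1+\delta)\kappa\sigma^2}{nL^2},\qquad
\alpha=\frac1{nh}\asymp h^{2\beta}.
\]

Take $S(0)=1$, $\mu\equiv0$ and $v=v_\circ+I^\beta u$, where
$v_\circ=\bar v-2\delta$ and $u=0$ up to the time $t_{n_0}$. Move the origin to
$t_{n_0}$ and number the remaining observations $1,\dots,n_1$, where
$n_1=n-n_0$. In the rest of this section norms refer to $[0,n_1/n]$.

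Let $\zeta$ be $\mathcal F_0$-measurable and uniform on $[0,1]^r$. Put
$\eta_i=X_i-v_{i-1}$ and
\[
c_i(t)=\alpha h^{-\beta}c\Big(\frac{t-t_i}h\Big)\mathbf 1_{\{t>t_i\}},\qquad
U_i=\sum_{j\le i}\eta_jc_j .
\]
Let $\tau$ be the first $i\le n_1$ for which $\|U_i\|^2>L^2/(1+\delta/2)$ or
$\sup|I^\beta U_i|>\delta$, and $\tau=n_1+1$ if there is none. Set
\begin{equation}\label{attack}
u=u^\zeta+U_{\tau-1},\qquad
u^\zeta(t)=\frac1n\sum_{l=0}^{r-1}\zeta_l\frac{t^l}{l!}.
\end{equation}
The definition is recursive. The coefficient $\eta_i\mathbf 1_{\{i<\tau\}}$ is
known at time $t_i$, and $c_i$ vanishes up to that time. Thus on
$(t_{i-1},t_i]$ the volatility is a function of $\zeta$ and of the first $i-1$
returns.

For large $n$, the stopping rule ensures that $\|u\|\le L$ and
$\bar v-4\delta\le v\le\bar v$ on every path. So the model belongs to our
class. Given the past and $\zeta$, the $i$-th log-return is
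$N(0,v_{i-1}/n)$. Hence $\eta_i=v_{i-1}(\xi_i^2-1)$, where $\xi_i$ is standard
normal and independent of $\mathcal F_{t_{i-1}}$.

\begin{lemma}\label{nostop}
$P(\tau\le n_1)\to0$.
\end{lemma}

\begin{proof}
The $\eta_j$ are martingale differences with conditional variances at most
$\sigma^2$. Also
\[
\|c_j\|^2\le\frac{L^2}{(1+\delta)\sigma^2n},\qquad
|\langle c_l,c_j\rangle|\le\frac Cn\,e^{-c_0\alpha|j-l|}.
\]
Write
\[
\|U_i\|^2=\sum_{j\le i}\eta_j^2\|c_j\|^2
+2\sum_{j\le i}\eta_j\langle U_{j-1},c_j\rangle .
\]
The first sum is at most
$\frac{L^2}{1+\delta}\cdot\frac1{2n}\sum_{j\le n_1}(\xi_j^2-1)^2$, which tends
to $L^2/(1+\delta)$ in probability. The second term is a martingale with
variance at most $4\sigma^4\sum_{l<j}\langle c_l,c_j\rangle^2=O(h)$. By Doob's
inequality, $\max_i\|U_i\|^2\le L^2/(1+\delta/2)$ with probability tending to
one.

Next, $I^\beta c_j(t)=\alpha\chi((t-t_j)/h)$ for $t>t_j$. Doob's inequality for
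the $L_2$-valued martingale $I^\beta U_i$ gives
\[
E\max_i\|I^\beta U_i\|^2\le4\sigma^2n\alpha^2h\int_0^{1/h}\chi^2(t)\,dt
=O(\alpha h^{1-2\beta})=O(h).
\]
Since $\beta>1/2$, the functions $I^\beta U$ with $\|U\|\le L$ are
equicontinuous. For them, $\sup|I^\beta U|>\delta$ forces $\|I^\beta U\|$ to
exceed a fixed positive number. This proves the lemma.
\end{proof}

\subsection{Recovery of the hidden parameter}

\begin{lemma}\label{decode}
There is a set $\mathcal D\subset\mathbb R^r$, determined by
$X_1,\dots,X_{n_1}$, whose volume is at most $\exp\{-(1+o(1))/(2h)\}$
uniformly in the data, and such that $P(\zeta\in\mathcal D)\to1$.
\end{lemma}

\begin{proof}
Let $f_i(\zeta)$ be the mean of $I^\beta u^\zeta$ over $(t_{i-1},t_i]$. Put
$\chi_0=1$ and $\chi_l=\int_{(l-1)\alpha}^{l\alpha}\chi(t)\,dt$ for $l\ge1$. On
the event $\{\tau>n_1\}$,
\[
X_i-v_\circ-f_i(\zeta)=\sum_{p\le i}\chi_{i-p}\eta_p .
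\]
The analytic functions $\sum_{l\ge0}\chi_le^{-\alpha lz}$ converge to
$1+\wt\chi(z)$ locally uniformly in $\re z>0$. By \eqref{zeros} and Hurwitz's
theorem, they have zeros $z_{j,n}\to z_j$. With $w_j=e^{-\alpha z_{j,n}}$ we
obtain, on the same event,
\[
\sum_{i\le n_1}w_j^i\big(X_i-v_\circ-f_i(\zeta)\big)
=-\sum_{p\le n_1}\eta_p\sum_{l>n_1-p}\chi_lw_j^{\,l+p}.
\]
The function $\chi$ has polynomial growth and $1-|w_j|\ge c_0\alpha$, so each
inner sum is at most $n^C|w_j|^{n_1}$ in modulus. Also
$P(\sum|\eta_p|>n^2)\to0$. By Lemma \ref{nostop}, with probability tending to
one,
\begin{equation}\label{slab}
\Big|\sum_{i\le n_1}w_j^i\big(X_i-v_\circ-f_i(\zeta)\big)\Big|
\le n^Ce^{-\alpha n_1\re z_{j,n}},\qquad j=1,\dots,r .
\end{equation}

By dominated convergence,
\[
\sum_{i\le n_1}w_j^if_i(\zeta)
=\sum_{l=0}^{r-1}\zeta_l\,h^{l+\beta+1}\big(z_j^{-l-\beta-1}+o(1)\big).
\]
The matrix $(z_j^{-l-\beta-1})_{j,l}$ is a Vandermonde matrix with rescaled
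rows, so it is invertible. For each real $z_j$ keep the real part of the sum in
\eqref{slab}. For each $z_j$ in the upper half-plane keep its real and
imaginary parts. This gives $r$ real affine functions of $\zeta$ whose linear
part has determinant at least $n^{-C}$ in modulus.

Let $\mathcal D$ be the set where these functions obey the bounds in
\eqref{slab}. Its volume is at most
$n^C\exp\{-\alpha n_1(\sum_j\re z_j+o(1))\}$. It remains to use
$\sum z_j=1/2$, $\alpha n_1=(1+o(1))/h$ and $\ln n=o(1/h)$.
\end{proof}

\subsection{Proof of the lower bound}
Let $\wh v$ be any on-line estimator. Projecting it on
$[\bar v-4\delta,\bar v]$ does not increase its loss in the model
\eqref{attack}, so assume this done. Let $P$ be the joint law of $\zeta$ and
all the log-returns. Define a second law $\wh P$ by replacing the conditional
variances $v_{i-1}/n$, $1\le i\le n_1$, with $\wh v_{i-1}/n$. Under $\wh P$ the
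data are independent of $\zeta$. By Lemma \ref{decode},
\[
\wh P(\zeta\in\mathcal D)\le\exp\{-(1+o(1))/(2h)\}.
\]
The Kullback--Leibler divergence does not increase when we pass to the
indicator of an event. Therefore
\[
\mathrm{KL}(P\|\wh P)\ge
P(\zeta\in\mathcal D)\ln\frac1{\wh P(\zeta\in\mathcal D)}-\ln2
\ge\frac{1+o(1)}{2h}.
\]
On the other hand, the chain rule and Taylor's formula in $v_{i-1}$ give
\[
\mathrm{KL}(P\|\wh P)=\frac12\sum_{i\le n_1}
E\Big(\frac{v_{i-1}}{\wh v_{i-1}}-1-\ln\frac{v_{i-1}}{\wh v_{i-1}}\Big)
\le\frac{n\,EV_n(\wh v)}{4(\bar v-4\delta)^2}.
\]
Thus $R_n(\wh v)\ge(1+o(1))\,2(\bar v-4\delta)^2/(nh)$, where the $o(1)$ does
not depend on $\wh v$. Letting $\delta\to0$ and $\kappa\to\kappa_\beta$ after
$n\to\infty$, we get $\varliminf_n\psi_n^{-1}\inf R_n\ge1$. \qed

\begin{remark}
The construction has $\|u\|\le L$ on every path. Theorem \ref{main} therefore
remains true if the mean square bound in Assumption \ref{as2} is replaced by
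an almost sure one.
\end{remark}

\section{Filters for fractional smoothness}\label{sec-frac}

Together with Lemma \ref{transfer}, the next lemma completes the proof of
Theorem \ref{main}. It shows that for noninteger $\beta$ a recursion whose
order does not depend on $n$ comes within any given factor $1+\varepsilon$ of
the minimax risk.

\begin{lemma}\label{frac}
For every noninteger $\beta>1/2$ and every $\varepsilon>0$ there is an
$\varepsilon$-optimal filter.
\end{lemma}

\begin{proof}
All bounds on functions of $s$ refer to $\re s\ge0$.

\emph{Step 1: a rational substitute for $s^\beta$.} Let $\nu=m-\beta\in(0,1)$.
For small $\gamma>0$ put $p(s)=(s+\gamma)^{-\nu}$ and $\rho=s^\nu p$. With
$w=\gamma/(s+\gamma)$ we have $1-\rho=1-(1-w)^\nu$. This is a power series in
$w$ without constant term, whose coefficients are positive and sum to one.
Hence
\begin{equation}\label{rho}
|\rho|\le1,\qquad |1-\rho|\le\gamma/|s+\gamma| .
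\end{equation}
The function $p$ is analytic, real on the real axis, and continuous on the
closed half-plane including infinity. So there is a real polynomial $r$ in
$(1-s)/(1+s)$ with $|r-p-\gamma|\le\gamma^2$. Since $\re p\ge0$, we have
$|p+\gamma|\ge\max(|p|,\gamma)$. Therefore
\[
|p/r|\le(1-\gamma)^{-1},\qquad |r-p|\le2\gamma,\qquad r(\infty)\ne0 .
\]
Lemma \ref{riccati} applies to $H=s^mr$. Let $K$ be the filter that it gives.

\emph{Step 2: $J(H)\le J_\beta+o(1)$ as $\gamma\to0$.} Write
\[
s^\beta=H\cdot\frac pr+\frac{s^\beta(1-\rho)}{(1+s)^m}
+s^\beta\cdot(1-\rho)\Big(1-\frac1{(1+s)^m}\Big).
\]
By \eqref{rho}, $|1-\rho|\le(\gamma/|s|)^{1/2}$, so the middle term is at most
$\sqrt\gamma$ in modulus. The factor multiplying $s^\beta$ in the last term is
at most $m\gamma$. Lemma \ref{pairs}(a) gives, for every pair,
\[
|g^*F^\beta|\le(1-\gamma)^{-1}|g^*H(F)|+\sqrt\gamma\,|g|+m\gamma\,|g^*F^\beta| .
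\]
Hence $|g^*H(F)|^2\ge(1-o(1))|g^*F^\beta|^2-o(1)|g|^2$ uniformly over pairs,
and
\[
J(H)\le\max_{\lambda>0}
\big\{(1+o(1))\lambda-(1-o(1))\kappa_\beta\lambda^{2\beta+1}\big\}
=J_\beta+o(1).
\]

\emph{Step 3: a correction at high frequencies.} For $\tau,\delta>0$ put
\[
\varphi_0(s)=1-\frac s{1+s}\Big(\frac s{s+\tau}\Big)^m,\qquad
\varphi(s)=\varphi_0(\delta s).
\]
We have $|\varphi_0-(1+s)^{-1}|\le m\tau$. Thus $|\varphi|\le1+m\tau$. Also
$|1-\varphi|\le(\delta|s|/\tau)^\beta$, and $s^\nu\varphi$ is bounded. The
filter $K'$ with transform $\varphi\wt K$ is admissible. Put
$T=(1-\wt K)/H$. Taking $M=0$ in \eqref{diss} shows that $|T|\le1$. Now
\begin{multline*}
[(1-\varphi\wt K)s^{-\beta}]u-K'*dM
=[\varphi]\big([T][\rho]u-K*dM\big)\\
+\big[(1-\varphi)s^{-\beta}+T\varphi s^\nu(r-p)\big]u .
\end{multline*}
The process $[\rho]u$ is progressively measurable and
$\|[\rho]u\|\le\|u\|$, so \eqref{diss} applies to it. The root mean square norm
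of the left side is therefore at most
\[
(1+m\tau)\big(E\|u\|^2+J(H)EM_\infty^2\big)^{1/2}
+\big((\delta/\tau)^\beta+2\gamma\sup|s^\nu\varphi|\big)\big(E\|u\|^2\big)^{1/2}.
\]
Choosing first $\tau$, then $\delta$, then $\gamma$ small gives \eqref{basic}
for $K'$.
\end{proof}

\section{Computation of the constants and gains}

\begin{theorem}\label{explicit}
We have $\kappa_\beta=4^{-\beta}$ for $1/2<\beta\le3/2$. Moreover,
$\kappa_2=3/64$ and $\kappa_3=(97-26\sqrt{13})/1728$. The corresponding gains
for $\beta=1,2,3$ are given in Table \ref{tab}.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Constants and gains for $\beta=k+1$, normalized by $q_0=1$}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
$k$ & $C_{k+1}$ & Gains of Theorem \ref{gain} & Gains of \cite{GL,GKL}\\
\hline
0 & $4^{1/3}\approx1.587$ & $1$ & $1$\\
1 & $(64/3)^{1/5}\approx1.844$ & $1,\ 1/2$ & $1,\ 1/2$\\
2 & $\kappa_3^{-1/7}\approx2.451$ & $1,\ 1/2,\ (5-\sqrt{13})/12$ & $1,\ 1/2,\ 1/8$\\
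\hline
\end{tabular}
\end{table}

\begin{proof}
\emph{The range $1/2<\beta\le3/2$.} The pair $F=1/2$, $g=1$ gives
$\kappa_\beta\le4^{-\beta}$. For the converse put
\[
Q(s)=\frac{s^\beta(s+1)-2}{s-1},\qquad Q(1)=2\beta+1 .
\]
We claim that
\begin{equation}\label{Q}
|Q(s)|^2\ge2\beta+1,\qquad \re s\ge0 .
\end{equation}
For $\beta<1$, the formula
$s^\beta=\frac{\sin\pi\beta}\pi\int_0^\infty\frac s{s+x}x^{\beta-1}dx$ gives
\[
Q(s)=1+\frac{\sin\pi\beta}\pi\int_0^\infty
\frac{s+1}{s+x}\,\frac{x^\beta}{1+x}\,dx .
\]
Here $\re\frac{s+1}{s+x}\ge\min(1,1/x)\ge1/(1+x)$, and the last quantity is
half the value of $\frac{s+1}{s+x}$ at $s=1$. So $\re Q\ge1+\beta$, which
implies \eqref{Q}.

For $\beta=1+t$, $0\le t\le1/2$, and $s=\mathrm i\omega$, $\omega\ge0$, we have
\begin{align*}
|s^\beta(s+1)-2|^2
&\ge4+4\omega^{1+t}\Big(\sin\frac{\pi t}2+\omega\cos\frac{\pi t}2\Big)\\
&\ge4+4\omega^{1+t}\big(t+(1-t)\omega\big)\ge4(1+\omega^2).
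\end{align*}
Thus $|Q|^2\ge4\ge2\beta+1$ on the imaginary axis. If $0<\arg s\le\pi/2$, the
argument of $s^\beta(s+1)$ lies in $(0,2\pi)$. So the only root of
$s^\beta(s+1)=2$ in the half-plane is the simple root $s=1$, and $Q$ has no
zeros there. Since $1/Q\to0$ at infinity, the maximum principle proves
\eqref{Q}.

Take a pair with distinct eigenvalues, scaled so that $|g|^2=2$, and the
function $c$ of Lemma \ref{pairs}(c). Put $w(t)=c(t)+2e^{-t}$, and define
$f\in L_2(0,\infty)$ by
\[
\wt f=\frac{\wt w}Q-\frac2{s+1}=\frac{s^\beta+\wt c}Q-1 .
\]
Then $\wt f(F)=-I$, so $\|f\|^2\ge|g|^2=2$ by Lemma \ref{pairs}(a). On the
other hand, \eqref{Q} and $\|c\|^2=\|w\|^2-4\wt w(1)+2$ give
\[
\|f\|^2=\|[1/Q]w\|^2-\frac{4\wt w(1)}{Q(1)}+2
\le2+\frac{\|c\|^2-2}{2\beta+1}.
\]
Hence $|g^*F^\beta|^2=\|c\|^2\ge2$. Rescaling to $|g|=1$ and using Lemma
\ref{pairs}(b), we get $\kappa_\beta\ge2/2^{2\beta+1}=4^{-\beta}$.

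\emph{The cases $\beta=2,3$.} By Theorem \ref{gain} it suffices to consider
matrices of size $\beta$, padding with zeros if necessary. An orthogonal change
of basis makes $g$ the first basis vector and the skew part of $F$ tridiagonal.
For size three,
\[
F=\begin{pmatrix}1/2&\sqrt x&0\\-\sqrt x&0&\sqrt y\\0&-\sqrt y&0\end{pmatrix},
\qquad x,y\ge0,
\]
and size two corresponds to $y=0$. For $\beta=2$ we get
$|g^*F^2|^2=(\frac14-x)^2+\frac x4$, with minimum $3/64$ at $x=1/8$. For
$\beta=3$,
\[
|g^*F^3|^2=\big(\tfrac18-x\big)^2+x\big(\tfrac14-x-y\big)^2+\tfrac14xy .
\]
The minimum in $y$ is attained at $y=\max(\frac18-x,0)$. For $x\le1/8$ the
resulting function is $\frac1{64}-\frac{13}{64}x+\frac34x^2$, which decreases
there. For $x\ge1/8$ it is $\frac1{64}-\frac3{16}x+\frac12x^2+x^3$, which is
smallest at $x=(\sqrt{13}-2)/12$. This gives $\kappa_3$ and
$q_2=g^*F^2g=\frac14-x$.
\end{proof}

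\section{Conclusions}
When a bounded volatility of integer Sobolev smoothness $k+1$ may react to past
returns, $k+1$ linear state variables suffice for asymptotically minimax
on-line tracking. Neither a longer memory nor a nonlinear rule improves the
constant. For $k=0,1$ the gains of \cite{GKL} are the minimax ones, and for
$k=2$ Theorem \ref{gain} changes only the last gain, by about seven per cent.
The exact constants concern Sobolev classes and the time-averaged loss. For the
smaller classes with a Lipschitz $k$-th derivative they are upper bounds, and
we do not claim that they are sharp there.

\appendix
\section{Auxiliary lemma on pairs}

\begin{lemma}\label{pairs}
Let $(F,g)$ be a pair whose eigenvalues have positive real parts.

{\rm(a)} If $\varphi$ is bounded and analytic in $\re s>0$, the operator norm
of $\varphi(F)$ is at most $\sup|\varphi|$. If $f\in L_2(0,\infty)$, then
$|g^*\wt f(F)|\le\|f\|$.

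{\rm(b)} $\kappa_\beta>0$, and the infimum \eqref{kappa} does not change if the
eigenvalues are required to be distinct.

{\rm(c)} The function $c(t)=-g^*F^\beta e^{-F^*t}g$ satisfies
$\|c\|=|g^*F^\beta|$, and $\wt c(z)=-z^\beta$ at every eigenvalue $z$ of $F$.
\end{lemma}

\begin{proof}
Differentiating $e^{-F^*t}e^{-Ft}$ and using \eqref{pair}, we find
\begin{equation}\label{gram}
\int_0^\infty e^{-F^*t}gg^*e^{-Ft}\,dt=I .
\end{equation}

(a) By \eqref{pair}, $(F-I)(F+I)^{-1}$ is a contraction. Von Neumann's
inequality \cite{vN} states that the norm of a polynomial in a contraction is
at most the supremum of that polynomial on the unit disc. The spectrum here
lies in the open disc, so the inequality extends to bounded analytic functions.
This is the first assertion. The second follows from
$g^*\wt f(F)x=\int_0^\infty f(t)g^*e^{-Ft}x\,dt$, the Cauchy--Schwarz
inequality and \eqref{gram}.

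(b) Let $\wt f=1-(s/(s+\tau))^m$ with $\tau=1/(2m^2)$. Then
$|\wt f|\le m\tau/|s+\tau|$, so $\|f\|\le1/2$. Also
$|(1-\wt f)s^{-\beta}|\le\tau^{-\beta}$. For $|g|=1$, part (a) gives
$1\le\frac12+\tau^{-\beta}|g^*F^\beta|$, so $\kappa_\beta>0$.

Next, let $W$ be a real skew matrix with distinct eigenvalues. Then $(F+tW,g)$
is a pair. The discriminant of its characteristic polynomial is a polynomial in
$t$ that does not vanish for large $t$. Hence it does not vanish for small
$t\ne0$ either, and $(F+tW)^\beta\to F^\beta$ as $t\to0$.

(c) The norm of $c$ is given by \eqref{gram}. If $Fx=zx$, $x\ne0$, then
$(zI+F^*)x=g\,(g^*x)$. The matrix $zI+F^*$ is invertible, so $g^*x\ne0$ and
\[
\wt c(z)=-g^*F^\beta(zI+F^*)^{-1}g=-\frac{g^*F^\beta x}{g^*x}=-z^\beta .
\qedhere
\]
\end{proof}

\section{The filter generated by an extremal pair}

Let $H=D/N$, where $D=s^d+\sum_{j<d}D_js^j$ and $N=\sum_{j<d}N_js^j$ are
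coprime real polynomials, $s^m$ divides $D$, and $N$ has no zeros in
$\re s\ge0$. Let $a$ be the $d\times d$ matrix with ones on the superdiagonal,
last row $-(D_0,\dots,D_{d-1})$ and zeros elsewhere. Put $b=(0,\dots,0,1)^*$
and $A=(N_0,\dots,N_{d-1})$. Then $A(sI-a)^{-1}b=1/H$, $(a,b)$ is controllable,
and $(a,A)$ is observable because $D$ and $N$ are coprime.

\begin{lemma}\label{riccati}
The supremum
\[
J(H)=\sup_{(F,g)}\big(|g|^2-|g^*H(F)|^2\big)
\]
is attained by a pair of size at most $d$. All maximizing pairs give the same
vector $q$ with entries $q_j=g^*N(F)^{-1}F^jg$, $0\le j<d$. The filter
$K(t)=Ae^{(a-qA)t}q$ is admissible, and for $u$ and $M$ as in \eqref{basic},
\begin{equation}\label{diss}
E\big\|[(1-\wt K)/H]u-K*dM\big\|^2\le E\|u\|^2+J(H)\,EM_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
For a symmetric matrix $\Gamma$ and a vector $y$ put
\[
\mathcal R=a^*\Gamma+\Gamma a-yA-A^*y^*+A^*A+\Gamma bb^*\Gamma .
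\]
Consider the convex problem
\begin{equation}\label{sdp}
J=\inf\{y^*\Gamma^{-1}y:\ \Gamma\succ0,\ \mathcal R\preceq0\}.
\end{equation}

\emph{Step 1: strict feasibility.} By observability there is $q'$ such that
$G'=a-q'A$ is stable. Let $\Gamma_1\succ0$ solve
$G'^*\Gamma_1+\Gamma_1G'=-I$. For $\Gamma=t\Gamma_1$ and $y=\Gamma q'+A^*/2$ we
have $\mathcal R=-tI+t^2\Gamma_1bb^*\Gamma_1$. This is negative definite for
small $t>0$.

\emph{Step 2: attainment.} For $t>J$ consider the nonempty closed convex set
$\mathcal C=\{(\Gamma,y):\mathcal R\preceq0,\ yy^*\preceq t\Gamma\}$. Let
$(\Gamma,y)\in\mathcal C$ and $\Gamma z=0$. Then $y^*z=0$ and
$z^*\mathcal Rz=(Az)^2$. Hence $Az=0$ and $\mathcal Rz=0$, and the latter reads
$\Gamma az=0$. So $\ker\Gamma$ is an $a$-invariant subspace of $\ker A$, and
observability gives $\Gamma\succ0$. Thus $\mathcal C$ is a sublevel set of
\eqref{sdp}.

If $\mathcal C$ were unbounded, it would contain a ray with a nonzero direction
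$(\Gamma',y')$. The quadratic terms of the two constraints force $y'=0$ and
$\Gamma'b=0$. The linear terms then force $\Gamma'\succeq0$ and
$a^*\Gamma'+\Gamma'a\preceq0$. As above, $\ker\Gamma'$ is $a$-invariant. It
contains $b$, so $\Gamma'=0$ by controllability, a contradiction. Hence
$\mathcal C$ is compact and \eqref{sdp} has a minimizer $(\Gamma,y)$. Put
$q=\Gamma^{-1}y$ and $G=a-qA$. Then $J=q^*\Gamma q$ and
\begin{equation}\label{lyap}
G^*\Gamma+\Gamma G+A^*A+\Gamma bb^*\Gamma\preceq0 .
\end{equation}

\emph{Step 3: the filter.} By observability, no eigenvector of $G$ lies in
$\ker A$. So \eqref{lyap} shows that $G$ is stable. We have
\[
1-\wt K(s)=\frac{D(s)}{\det(sI-G)},\qquad
A(sI-G)^{-1}b=\frac{1-\wt K(s)}{H(s)} .
\]
In particular, $K$ is admissible. Let $dx=(Gx+bu)\,dt-q\,dM$, $x(0)=0$. Then
$Ax$ is the process on the left of \eqref{diss}. It\^o's formula, \eqref{lyap}
and $2(x^*\Gamma b)u\le(x^*\Gamma b)^2+u^2$ give
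\[
0\le Ex(t)^*\Gamma x(t)\le E\int_0^t\big(u^2-(Ax)^2\big)ds+J\,EM_t^2 .
\]
This proves \eqref{diss} with $J$ in place of $J(H)$.

\emph{Step 4: $J(H)\le J$.} For any pair, the equations
\begin{equation}\label{syl}
aT+b\ell^*=TF,\qquad AT=g^*
\end{equation}
for a matrix $T$ and a vector $\ell$ have exactly one solution. Indeed, reading
them row by row shows that the rows of $T$ are $g^*N(F)^{-1}F^j$, $0\le j<d$,
and that $\ell^*=g^*H(F)$. By \eqref{pair},
$2\trace(T^*\Gamma TF)=(Tg)^*\Gamma Tg$. Substituting \eqref{syl} in
$T^*\mathcal RT$ therefore gives
\begin{multline}\label{gap}
\trace(T^*\mathcal RT)=|g|^2-|\ell|^2-J\\
+(Tg-q)^*\Gamma(Tg-q)+|T^*\Gamma b-\ell|^2 .
\end{multline}
The left side is nonpositive. Hence $|g|^2-|\ell|^2\le J$, and equality forces
$q=Tg$, which is the stated formula for $q$.

\emph{Step 5: a pair with equality.} By Step 1 and the Karush--Kuhn--Tucker
theorem \cite[Section 5.9]{BV}, there is $P\succeq0$ such that
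$\trace(P\mathcal R)=0$ and $(\Gamma,y)$ is a stationary point of
$y^*\Gamma^{-1}y+\trace(P\mathcal R)$. With $a'=a+bb^*\Gamma$, differentiation
in $y$ and in $\Gamma$ gives
\[
q=PA^*,\qquad a'P+Pa'^*=qq^* .
\]
Here $q\ne0$, since $a$ is singular and $G$ is not. Write $P=TT^*$, where $T$
has full column rank, and put $g=T^*A^*$, so that $q=Tg$.

If $T^*z=0$, the second equation gives $T^*a'^*z=0$. So the range of $T$ is
invariant under $a'$, and $a'T=TF$ for a real matrix $F$ of size at most $d$.
The same equation now reads $T(F+F^*-gg^*)T^*=0$. Thus $(F,g)$ is a pair, and
\eqref{syl} holds with $\ell=T^*\Gamma b$. The left side and the last two terms
of \eqref{gap} vanish for this pair. Hence $|g|^2-|g^*H(F)|^2=J$.
\end{proof}

\end{document}
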